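# LAW OF LARGE NUMBERS FOR RANDOM FUNCTIONS RECONSTRUCTED BY CUBIC SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent copies of a continuous random function are observed without noise, the $n$th at $M_n$ independent uniform points, and are reconstructed by natural cubic splines. The sequence $M_n$ is nondecreasing, doubling, and grows faster than $\log n$. Under the moment condition needed for complete data, a necessary and sufficient condition is found for the uniform strong law of large numbers for the reconstructed curves and their tensor powers. For Gaussian data, the covariance estimator is strongly consistent exactly when the paths lie in the Sobolev space $H^{1/2}$, whereas the estimator of the mean can lose consistency when more points are observed. For Brownian motion, the uniform error of the covariance estimator converges to a Fréchet law that does not depend on $M_n$.

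**Key words and phrases:** consistency, cubic spline, Fréchet distribution, functional data, strong law of large numbers.

## 1. INTRODUCTION

Discretely recorded functional data are commonly turned into curves first, and averaged afterwards. Nagy and Gijbels (2017) proved that linear interpolation on a dense design preserves the uniform strong law of large numbers (SLLN) for the curves and their tensor powers. Their theorem covers any reconstruction whose error is bounded by a modulus of continuity. They close by suggesting higher order splines as a way of obtaining smooth estimates along the same lines.

Here we ask when the SLLN survives this change, and give an exact answer for natural cubic splines and uniform random designs. Two nearly coincident observation points prescribe a steep slope, which the spline carries into the adjacent gaps as a spike. We show that a single spike, large enough to dominate the sum of all curves, is the only obstruction to the SLLN. This leads to an explicit series criterion, and to sharp smoothness thresholds for Gaussian data.

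Cubic spline interpolation has long been known to diverge on some irregular meshes (Nord, 1967; Marsden, 1974). The exponential decay of fundamental splines, which we use throughout, goes back to Birkhoff and de Boor (1964); see also de Boor (1976). Spikes caused by uneven random spacings were studied by Joshi et al. (2024), for ReLU networks interpolating noisy data. These works concern a single interpolant. In functional data analysis, Cai and Yuan (2011) treat splines for paths in Sobolev spaces, while Li and Hsing (2010) and Mohammadi and Panaretos (2021) obtain uniform rates for smoothers of the pooled data, the latter for rough paths. We know of no earlier necessary and sufficient condition, or extreme value limit, for averages of spline interpolants.

Section 2 sets up the notation. The criterion is stated in Section 3 and applied to means and covariances in Section 4. All proofs of the lemmas and theorems are in the Appendix.

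## 2. NOTATION AND PRELIMINARIES

Write $\|\cdot\|$ for the uniform norm, $x^{\otimes d}(t_1,\dots,t_d)=\prod_jx(t_j)$, and $\omega(x,\eta)=\sup_{|s-t|\le\eta}|x(s)-x(t)|$. The positive constants $c,C$ may change from line to line. They are absolute in the lemmas.

A *design of size* $M\ge4$ is the ordered sample $T_1<\dots<T_M$ of $M$ independent uniform points in $[0,1]$. For $x\in\mathcal C([0,1])$ and $1\le j<M$, put
$$x[u,v]=\frac{x(v)-x(u)}{v-u},\qquad h_j=T_{j+1}-T_j,\qquad D_j=x[T_j,T_{j+1}].$$
Let $\bar x$ be the piecewise linear interpolant of $x$. Let $\tilde x$ be its natural cubic spline interpolant, that is, the $\mathcal C^2$ piecewise cubic interpolant on $[T_1,T_M]$ whose second derivative vanishes at $T_1$ and $T_M$. Both are extended by constants outside $[T_1,T_M]$.

The slopes $s_i$ of the spline at the points $T_i$ solve
$$\alpha_is_{i-1}+2s_i+(1-\alpha_i)s_{i+1}=3\{\alpha_iD_{i-1}+(1-\alpha_i)D_i\},\tag{1}$$
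where $\alpha_1=0$, $\alpha_M=1$, and $\alpha_i=h_i/(h_{i-1}+h_i)$ otherwise (de Boor, 2001, Chapter IV). The difference $r=\tilde x-\bar x$ is given, for $z\in[0,1]$, by
$$r(T_i+zh_i)=h_i\{(s_i-D_i)z(1-z)^2-(s_{i+1}-D_i)z^2(1-z)\}.\tag{2}$$

We measure the roughness of $x$ by the nonincreasing function
$$g_x(\lambda)=\int_0^1\!\!\int_0^1\exp\Big(-\frac{\lambda}{|x[u,v]|}\Big)\,du\,dv,\qquad\lambda>0,\tag{3}$$
with $e^{-\infty}=0$. It controls the spikes from both sides.

**Lemma 1.** *For $x\in\mathcal C([0,1])$ and $\delta>0$ we have $\mathsf P(\|r\|>\delta)\le CM^2g_x(cM\delta)$. If $\|x\|\le\delta$, then also*
$$\mathsf P(\|\tilde x\|>\delta)\ge c\min\{1,M^2g_x(CM\delta)\}-M^2e^{-M}.$$

However large the spikes are, they cancel in expectation.

**Lemma 2.** *If $x\in\mathcal C([0,1])$ and $\mathsf E\|r\|<\infty$, then $\|\mathsf E\,r\|\le C\,\omega(x,1/M)$.*

Now let $X,X_1,X_2,\dots$ be independent and identically distributed in $\mathcal C([0,1])$. The curve $X_n$ is observed on a design of deterministic size $M_n\ge4$, and all curves and designs are mutually independent. We use two conditions:

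- **(A.1)** dense sampling: $M_n/\log n\to\infty$;
- **(A.2)** regular growth: $M_n$ is nondecreasing, and $M_{2n}\le KM_n$ for some $K$ and all $n$.

## 3. SLLN FOR TENSORS OF SPLINE-INTERPOLATED FUNCTIONS

Let $\mu_d=\mathsf E[X^{\otimes d}]$, and let $\sigma=\mu_2-\mu_1^{\otimes2}$ be the covariance surface. Their estimators are
$$\tilde\mu_{d,n}=\frac1n\sum_{i=1}^n\tilde X_i^{\otimes d},\qquad\tilde\sigma_n=\tilde\mu_{2,n}-\tilde\mu_{1,n}^{\otimes2}.$$
For complete data, the SLLN holds exactly when $\mathsf E\|X\|^d<\infty$. Our main result says what else is needed for splines.

**Theorem 1.** *Let $d\in\mathbb N$ and $\mathsf E\|X\|^d<\infty$, and let (A.1) and (A.2) hold. The following statements are equivalent:*

(i) $\displaystyle\sum_{n=1}^\infty\mathsf E\min\big\{1,\;M_n^2\,g_X(M_nn^{1/d})\big\}<\infty$;

(ii) $\|\tilde X_n\|^d/n\to0$ *a.s.;*

(iii) $\|\tilde\mu_{d,n}-\mu_d\|\to0$ *a.s.*

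*For $d=2$ they are also equivalent to*

(iv) $\|\tilde\sigma_n-\sigma\|\to0$ *a.s.*

*If (i) fails, then the sequences in (ii), (iii) and, for $d=2$, (iv) are a.s. unbounded.*

Condition (i) is close to a classical smoothness condition. For $p>1$ let
$$[x]_p^p=\int_0^1\!\!\int_0^1|x[u,v]|^p\,du\,dv.$$
Then $[\cdot]_p$ is the seminorm of the Sobolev–Slobodeckij space $W^{1-1/p,p}(0,1)$, which for $p=2$ is $H^{1/2}$.

**Theorem 2.** *In the setting of Theorem 1, suppose that either $d=p=2$, or*
$$M_n\asymp n^\beta\ \text{ for some }\beta>0,\qquad p=\frac{2\beta+1}{\beta+1/d}.\tag{4}$$
*Then*
$$\mathsf E[X]_p^p<\infty\ \Longrightarrow\ \text{(i)}\ \Longrightarrow\ [X]_p<\infty\ \text{ a.s.}$$
*For Gaussian $X$, these three statements are equivalent to each other and to*
$$\int_0^1\!\!\int_0^1\frac{\{\mathsf E|X(u)-X(v)|^2\}^{p/2}}{|u-v|^p}\,du\,dv<\infty.\tag{5}$$

In general neither implication can be reversed; see Section 4.2.

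## 4. APPLICATIONS TO MEAN FUNCTIONS AND COVARIANCE SURFACES

The cases $d=1,2$ of Theorems 1 and 2 give the following.

**Theorem 3.** *Let $X$ be Gaussian, and let (A.1) and (A.2) hold.*

(i) $\|\tilde\sigma_n-\sigma\|\to0$ *a.s. if and only if $X\in H^{1/2}$ a.s.*

(ii) *If $M_n\asymp n^\beta$ with $\beta>0$, then $\|\tilde\mu_{1,n}-\mu_1\|\to0$ a.s. if and only if $X\in W^{\beta/(2\beta+1),\,(2\beta+1)/(\beta+1)}$ a.s.*

Brownian motion just fails the first condition, and its error has a nondegenerate limit. To describe it, take $h_0=0$ and independent standard exponential $h_i$, $i\in\mathbb Z\setminus\{0\}$. Put $D_0=1$, and $D_i=0$ for $i\ne0$. Let $(s_i)_{i\in\mathbb Z}$ be the bounded solution of (1), with $\alpha_i=h_i/(h_{i-1}+h_i)$ for all $i$. Let $\Psi$ be the supremum, over $i$ and $z$, of the modulus of the right side of (2).

Here $s_0=s_1=1$. Thus $\Psi$ is the height of a cubic spline that vanishes on a Poisson process and has slope one at an added double knot. Set $\kappa=\mathsf E\Psi^2$.

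**Theorem 4.** *Let $X$ be standard Brownian motion, and let (A.1) hold. Then $0<\kappa<\infty$ and*
$$\lim_{n\to\infty}\mathsf P(\|\tilde\sigma_n-\sigma\|\le z)=e^{-\kappa/z}\qquad\text{for all }z>0.$$

In particular, $\tilde\sigma_n$ is not even weakly consistent, however many points are observed. Under the same assumptions, linear interpolation gives a strongly consistent estimator. The proof shows that one curve determines the error, much as one entry determines the top eigenvalue of a heavy-tailed random matrix (Auffinger et al., 2009).

### 4.1. Fractional Brownian Motion

For Hurst index $H\in(0,1)$, condition (5) reads $H>1-1/p$. So, under (A.1) and (A.2), the covariance estimator is strongly consistent if and only if $H>1/2$.

If in addition $M_n\asymp n^\beta$, the estimator of the mean is strongly consistent if and only if $H>\beta/(2\beta+1)$. For $H=1/4$, it converges when $\beta<1/2$ and is a.s. unbounded when $\beta\ge1/2$.

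### 4.2. Bounded Analytic Curves

Let $d=2$, $M_n=n+3$, and $X(t)=\sin(Nt)$, where $\mathsf P(N>y)=y^{-\gamma}$ for $y\ge1$ and $\gamma>0$. Write $\lambda=M_n\sqrt n\asymp n^{3/2}$.

Since $|X[u,v]|\le N$, the $n$th term of the series in Theorem 1 is at most $\mathsf P(4N\log n>\lambda)+M_n^2n^{-4}$. On the other hand, $|X[u,v]|\ge N/4$ on a set of area at least $c/N$. Hence, for large $n$, the term is at least $\mathsf P(\lambda\le N\le2\lambda)$.

The SLLN therefore holds if and only if $\gamma>2/3$. Yet $[X]_2$ is always finite, and $\mathsf E[X]_2^2\ge c\,\mathsf EN=\infty$ for $\gamma\le1$.

## APPENDIX: PROOFS OF THE THEORETICAL RESULTS

### Auxiliary Results

Let $\theta=2^{-1/2}$ and
$$\rho_j=\frac1M+\sum_{i=1}^{M-1}\theta^{|i-j|}h_i,\qquad a_j=|D_j|\rho_j.$$
For $m\ge1$, define a Hilbert norm on $H^1(0,1)$ by $|f|_m^2=m\int f^2+m^{-1}\int f'^2$. Comparing $f(t)^2$ with its average over an interval of length $1/m$ gives $\|f\|^2\le2|f|_m^2$.

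**Lemma 3.** *We have $r=\sum_jD_j\Phi_j$, where the Lipschitz functions $\Phi_j$ depend only on the design, vanish outside $[T_1,T_M]$, and satisfy*
$$|\Phi_j|\le C\theta^{2|i-j|}h_i,\qquad|\Phi_j'|\le C\theta^{2|i-j|}\qquad\text{on }(T_i,T_{i+1}).\tag{6}$$
*For any index set $J$, the function $r_J=\sum_{j\in J}D_j\Phi_j$ satisfies*
$$\|r_J\|\le C\max_{j\in J}a_j,\qquad|r_J|_M^2\le C\sum_{j\in J}M\rho_ja_j^2.\tag{7}$$

*Proof.* Let $\Phi_j$ be the function defined by (1) and (2) when $D$ is the $j$th unit vector. The matrix of (1) is $2I+P$, with $P$ stochastic and tridiagonal. The $(i,k)$ entry of its inverse $\sum_{l\ge0}(-1)^l2^{-l-1}P^l$ is therefore at most $2^{-|i-k|}$ in modulus. The right side of (1) is supported in rows $j$ and $j+1$, and is bounded by 3. Thus $|s_i|\le9\cdot2^{-|i-j|}$, and (6) follows from (2).

As $\theta^{|i-j|}h_i\le\rho_j$, we have $|r_J|\le C\sum_{j\in J}\theta^{|i-j|}a_j$ on the $i$th gap. This gives the first bound in (7).

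By (6) and the Cauchy–Schwarz inequality, on the $i$th gap
$$h_i^{-2}r_J^2+r_J'^2\le C\sum_{j\in J}\theta^{3|i-j|}D_j^2.$$
Hence $\int r_J^2\le C\sum_JD_j^2\rho_j^3$ and $\int r_J'^2\le C\sum_JD_j^2\rho_j$. The second bound follows because $M\rho_j\ge1$. □

**Lemma 4.** *Let $F(u,v,\rho)\ge0$ be measurable and nondecreasing in $\rho$, and let $\xi$ be standard exponential. Then*
$$\mathsf E\sum_jF(T_j,T_{j+1},\rho_j)\le CM^2\iint_{0<u<v<1}\mathsf EF(u,v,C\xi/M)\,du\,dv.\tag{8}$$
*In particular, there is an absolute $c_0>0$ such that, for all $x$ and $\delta>0$,*
$$\mathsf P\big(\max_ja_j>\delta\big)\le\mathsf E\sum_jM\rho_j\,\mathbb I(a_j>\delta)\le CM^2g_x(c_0M\delta).\tag{9}$$

*Proof.* With $w=v-u$, the left side of (8) equals
$$M(M-1)\iint_{u<v}(1-w)^{M-2}\,\mathsf E_{u,v}F(u,v,\rho_j)\,du\,dv.$$
Under $\mathsf P_{u,v}$, the design consists of $T_j=u$, $T_{j+1}=v$, and $M-2$ independent uniform points in $[0,1]\setminus[u,v]$. By monotonicity of $F$, it suffices to show that
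$$(1-w)^{M-2}\,\mathsf P_{u,v}(\rho_j>y)\le Ce^{-cMy}\qquad\text{for all }y\ge0.$$

Read nonexistent gaps as zero. If $h_{j+k}>kz$, then $(v,v+kz]$ lies in $[0,1]$ and contains fewer than $k$ design points. Let $B$ be the binomial number of points in this interval. The probability of that event is at most
$$2^k\,\mathsf E2^{-B}\le2^k(1-kz/2)^{M-2}\le(2e^{-Mz/4})^k.$$
The same holds for $h_{j-k}$. So, with probability at least $1-Ce^{-Mz/4}$, we have $h_{j\pm k}\le kz$ for all $k\ge1$, and then $\rho_j\le1/M+w+Cz$.

Taking $z=y/(3C)$ proves the required bound when $1/M$ and $w$ are both at most $y/3$. If $1/M>y/3$, the bound is trivial. If $w>y/3$, it follows from $(1-w)^{M-2}\le e^{-Mw/2}$.

For (9), take $F=M\rho\,\mathbb I(|x[u,v]|\rho>\delta)$ and use $\mathsf E[\xi\,\mathbb I(\xi>z)]\le2e^{-z/2}$. □

### Proof of Lemma 1

The upper bound follows from (7) and (9).

For the lower bound, let $A\ge2$ be an absolute constant chosen below. For $u<v$, put
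$$w=v-u,\qquad y=A\delta/|x[u,v]|,\qquad I(u,v)=[u-y,v+y].$$
Since $\|x\|\le\delta$, we have $y\ge w$. Call $j$ *isolated* if, for $(u,v)=(T_j,T_{j+1})$, we have $y\le1/6$ and $I(u,v)$ contains no other design point.

Suppose that $j$ is isolated and $\|\tilde x\|\le\delta$. The $j$th gap has at least one neighbouring gap, and each neighbour is longer than $y$. On a neighbour, Markov's inequality for cubics gives $|\tilde x'|\le C\delta/y$ and $|\tilde x''|\le C\delta/y^2$. At an endpoint without a neighbour, $\tilde x''=0$. As $\tilde x''$ is linear on $[T_j,T_{j+1}]$, we obtain
$$0<|D_j|\le C\delta/y+C\delta w/y^2\le2C|D_j|/A.$$
This is impossible once $A>2C$. Thus $\|\tilde x\|>\delta$ whenever the number $N$ of isolated indices is positive.

Let $b$ be the length of $I(u,v)\cap[0,1]$. When $y\le1/6$, we have $b\le3y\le1/2$, and so $(1-b)^{M-2}\ge e^{-6My}$. Therefore
$$\mathsf EN=M(M-1)\iint_{u<v,\;y\le1/6}(1-b)^{M-2}\,du\,dv\ \ge\ \frac{M^2}4\big\{g_x(6AM\delta)-e^{-M}\big\}.$$

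If two isolated indices differ by at least 3, their intervals $I$ are disjoint. For disjoint intervals with lengths $b,b'\le1/2$ in $[0,1]$, the other $M-4$ points avoid both with probability
$$(1-b-b')^{M-4}\le16(1-b)^{M-2}(1-b')^{M-2}.$$
Hence $\mathsf EN^2\le5\,\mathsf EN+C(\mathsf EN)^2$. It follows that $\mathsf P(N\ge1)\ge c\min\{1,\mathsf EN\}$, which proves the lemma. □

### Proof of Lemma 2

Condition on the gaps $h=(h_1,\dots,h_{M-1})$, and put $\Delta=1-\sum_jh_j$ and $S_j=T_j-T_1$. Then $\tau=T_1$ is uniform on $[0,\Delta]$. Moreover $\Phi_j(t)=\Phi_j^\circ(t-\tau)$, where $\Phi_j^\circ$ depends on $h$ only and is extended by zero to $\mathbb R$. The function
$$F_j(\tau)=\frac1{h_j}\int_{S_j}^{S_{j+1}}\{x(\tau+s)-x(s)\}\,ds$$
satisfies $F_j(0)=0$, $|F_j|\le\omega(x,\Delta)$ and $F_j'(\tau)=D_j$. Integrating by parts,
$$\Delta\,\mathsf E[r(t)\mid h]=\sum_j\Big\{F_j(\Delta)\Phi_j^\circ(t-\Delta)+\int_0^\Delta F_j(\tau)(\Phi_j^\circ)'(t-\tau)\,d\tau\Big\}.$$
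By (6),
$$|\mathsf E[r(t)\mid h]|\le C\omega(x,\Delta)(1+G/\Delta),$$
where $G$ is the length of the gap of the shifted design $(\Delta+S_j)_j$ that contains $t$, and $G=0$ if $t<\Delta$.

Given $\Delta$, the shifted design consists of $\Delta$, $1$, and $M-2$ independent uniform points between them. Thus $\mathsf E[G\mid\Delta]\le2/(M-1)$. Since $\Delta$ has the Beta$(2,M-1)$ law, $\mathsf E\Delta\le2/M$ and $\mathsf E\Delta^{-1}=M$. The inequality $\omega(x,\Delta)\le(1+M\Delta)\,\omega(x,1/M)$ now gives the claim. □

### Proof of Theorem 1

**Preparations.** Suppose that measurable functions $G_l$ satisfy $G_l(X)\downarrow0$ a.s. and $\mathsf EG_0(X)<\infty$, and that $l(i)\to\infty$ a.s. Kolmogorov's SLLN, applied for each fixed $l$, gives
$$\frac1n\sum_{i\le n}G_{l(i)}(X_i)\to0\quad\text{a.s.}\tag{10}$$

Let $\nu_n$ be the longest subinterval of $[0,1]$ free of points of the $n$th design. By (A.1) and the Borel–Cantelli lemma, $\nu_n\to0$ a.s. Since $\|\bar X_n-X_n\|\le\omega(X_n,\nu_n)$, (10) yields
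$$\frac1n\sum_{i\le n}\|\bar X_i-X_i\|^d\to0\quad\text{a.s.}$$

Averages of i.i.d. elements of a separable Banach space with integrable norm converge a.s. to their mean (Ledoux and Talagrand, 2011, Corollary 7.10). Also,
$$\|y^{\otimes d}-x^{\otimes d}\|\le d\,\|y-x\|\,(\|x\|+\|y-x\|)^{d-1}.$$
Write $r_n=\tilde X_n-\bar X_n$. By Hölder's inequality, (iii) follows if $n^{-1}\sum_{i\le n}\|r_i\|^d\to0$ a.s., and so does (iv) when $d=2$. For $d=1$, it is enough that $\|n^{-1}\sum_{i\le n}r_i\|\to0$ a.s.

Put
$$m_k=M_{2^k},\qquad\lambda_k=m_k2^{k/d},\qquad\varphi_k(x)=m_k^2g_x(\lambda_k),\qquad p_k=\mathsf E\min\{1,\varphi_k(X)\}.$$
Throughout, $k=k(n)$ is defined by $2^k\le n<2^{k+1}$. By (A.2), $2^{1/d}\le\lambda_{k+1}/\lambda_k\le K2^{1/d}$. Hence, for every $b>0$ there is $k_0$ such that, for $k\ge k_0$,
$$c\,p_{k+k_0}\le\mathsf E\min\{1,M_n^2g_X(bM_nn^{1/d})\}\le C\,p_{k-k_0}.$$
So (i) is unaffected by inserting a factor $b$ in the argument of $g_X$, and is equivalent to
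$$\sum_k2^kp_k<\infty.\tag{11}$$

**Necessity.** Suppose that (i) fails. For any $B>0$, Lemma 1 gives
$$\mathsf P(\|\tilde X_n\|>Bn^{1/d})\ge c\,\mathsf E\min\{1,M_n^2g_X(CBM_nn^{1/d})\}-M_n^2e^{-M_n}-\mathsf P(\|X\|>Bn^{1/d}).$$
The last two terms are summable and the first is not. By independence, $\limsup\|\tilde X_n\|^d/n=\infty$ a.s. Now
$$\frac{\tilde X_n^{\otimes d}}n=\tilde\mu_{d,n}-\frac{n-1}n\tilde\mu_{d,n-1},\qquad\|\tilde\sigma_n\|\ge\frac{\|\tilde X_n-\tilde X_1\|^2}{2n}.$$
These relations prove the last assertion of the theorem. The first of them also shows that (iii) implies (ii). It remains to derive (iii) and (iv) from (11).

**Levels.** Let $W_n=\max_ja_j$ for the $n$th curve and design, so that $\|r_n\|\le CW_n$. Let $\mathsf P'$ and $\mathsf E'$ denote conditioning on $X_n$. With $A=\max\{2,1/c_0\}$, define for $l\ge0$
$$\delta_l=A\lambda_l/m_k=A2^{l/d}m_l/m_k.$$
Then $\delta_l<\delta_{l+1}\le C\delta_l$ and $\delta_k\ge n^{1/d}$. By (9) and (A.2),
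$$\mathsf P'(W_n>\delta_l)\le\mathsf E'\sum_jM_n\rho_j\,\mathbb I(a_j>\delta_l)\le C(m_k/m_l)^2\varphi_l(X_n).\tag{12}$$
For $l\le k$, this implies $\mathsf P(W_n>\delta_l)\le C(m_k/m_l)^2p_l$.

**Sufficiency for $d\ge2$.** For $q\ge2$ and $L\le k$,
$$\mathsf E\min\{W_n,n^{1/d}\}^q\le\delta_L^q+\sum_{l=L}^{k-1}\delta_{l+1}^q\,\mathsf P(W_n>\delta_l)\le C\Big(\frac{\lambda_L}{m_k}\Big)^q+C\sum_{l=L}^{k-1}2^{lq/d}p_l.\tag{13}$$
Let $V_n=\min\{W_n^d,n\}$. Take $q=d$ in (13), and let first $n$ and then $L$ tend to infinity. This gives $\mathsf EV_n\to0$. Taking $q=2d$ and $L=0$ gives
$$\sum_n\frac{\mathsf EV_n^2}{n^2}\le C\sum_k2^{-k}\Big(1+\sum_{l<k}4^lp_l\Big)<\infty.$$
Thus $V_n=W_n^d$ eventually a.s., and $n^{-1}\sum_{i\le n}V_i\to0$ a.s. by Kolmogorov's criterion. Hence $n^{-1}\sum_{i\le n}\|r_i\|^d\to0$ a.s.

**Sufficiency for $d=1$.** Let $\ell(x)$ be the least $\ell\ge0$ such that $\varphi_l(x)\le1$ for all $l\ge\ell$. By (11),
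$$\mathsf E2^{\ell(X)}\le1+\sum_l2^{l+1}p_l<\infty.$$
Moreover, $\psi_l=\varphi_l\,\mathbb I(\ell\le l)$ satisfies $\mathsf E\psi_l(X)\le p_l$.

Write $\ell=\ell(X_n)$. The event $\{\ell\le k\}$ fails for only finitely many $n$ a.s., so we may replace $r_n$ by zero when it fails. On this event, split $r_n=\sum_jD_j\Phi_j$ into $r_n^{(1)}+r_n^{(2)}+r_n^{(3)}$ according to whether
$$a_j\le\delta_\ell,\qquad\delta_\ell<a_j\le\delta_k,\qquad\text{or}\qquad a_j>\delta_k.$$

By (7), $\|r_n^{(1)}\|\le C2^\ell\min\{1,m_\ell/m_k\}$. By (10), the averages of $r_n^{(1)}$ and of $\mathsf E'r_n^{(1)}$ tend to zero a.s.

Next, $\mathsf P(r_n^{(3)}\ne0)\le Cp_k$, which is summable in $n$. By (7) and (12), on $\{\ell\le k\}$,
$$\mathsf E'\|r_n^{(3)}\|\le C\sum_{l\ge k}\delta_{l+1}\mathsf P'(W_n>\delta_l)\le C\sum_{l\ge k}2^l\psi_l(X_n).$$
By (10) and (11), the averages of $r_n^{(3)}$ and of $\mathsf E'r_n^{(3)}$ tend to zero a.s.

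For the middle part, the second bound in (7), together with (12) and (A.2), gives
$$\mathsf E'|r_n^{(2)}|_{m_k}^2\le C\sum_{l<k}\delta_{l+1}^2(m_k/m_l)^2\psi_l(X_n)\le C\sum_{l<k}4^l\psi_l(X_n).$$
The variables $U_n=r_n^{(2)}-\mathsf E'r_n^{(2)}$ are independent and centred. Doob's inequality in the Hilbert norm $|\cdot|_{m_k}$ yields
$$\sum_k4^{-k}\,\mathsf E\max_{2^k\le N<2^{k+1}}\Big\|\sum_{n=2^k}^NU_n\Big\|^2\le C\sum_k2^{-k}\sum_{l<k}4^lp_l<\infty.$$
The block maxima are therefore $o(2^k)$ a.s., and the averages of $U_n$ tend to zero.

We have shown that the averages of $r_n-\mathsf E'r_n$ tend to zero a.s., and that $\mathsf E'\|r_n\|<\infty$ a.s. Lemma 2 gives $\|\mathsf E'r_n\|\le C\omega(X_n,1/M_n)$. A last application of (10) completes the proof. □

### Proof of Theorem 2

In both cases $2^km_k^2\asymp\lambda_k^p$. The ratios $\lambda_{k+1}/\lambda_k$ are bounded away from $1$ and $\infty$. Hence $\sum_k\lambda_k^pe^{-\lambda_k/z}$ is at most $Cz^p$ for all $z>0$, and at least $cz^p$ for $z\ge\lambda_0$. Integrating with $z=|x[u,v]|$,
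$$c[x]_p^p-C\le\sum_k2^k\varphi_k(x)\le C[x]_p^p.$$
The upper bound gives the first implication. If (11) holds, then a.s. $\sum_k2^k\min\{1,\varphi_k(X)\}<\infty$. In that case $\varphi_k(X)<1$ eventually, so $\sum_k2^k\varphi_k(X)<\infty$. This gives the second implication.

Let $X$ be Gaussian with $[X]_p<\infty$ a.s., and let $X'$ be an independent copy. An a.s. finite measurable seminorm of a centred Gaussian vector has moments of all orders (Fernique, 1970). Thus $\mathsf E[X-X']_p^p<\infty$. Fixing a typical value of $X'$ gives $\mathsf E[X]_p^p<\infty$. This is equivalent to (5), because the $L^p$ and $L^2$ norms of real Gaussian variables are uniformly comparable. □

### Proof of Theorem 4

For Brownian motion, $D_j=Z_j/\sqrt{h_j}$, where the $Z_j$ are independent standard normal variables, independent of the design. The argument for (6) also applies to the doubly infinite system, and gives $\Psi\le C\sup_i2^{-|i|}h_i$. Hence $\kappa<\infty$. Since $s_1=1$ and $D_1=0$, we have $\Psi>0$.

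**Step 1: a local tail bound.** We claim that, for every interval $I\subset[0,1]$ and $y>0$,
$$\mathsf P\big(\sup_Ir^2>y\big)\le C(|I|+1/M)/y.\tag{14}$$
If $t$ lies in the $i$th gap, then $|t-T_j|\le\theta^{-|i-j|}\rho_j$. Consequently,
$$|r(t)|\le C\max_ja_j\theta^{3|i-j|/4}\le C\max_ja_j\min\{1,\rho_j/|t-T_j|\}^{3/4}.$$
The event in (14) therefore forces $h_j<CZ_j^2G(T_j,\rho_j)/y$ for some $j$, where
$$G(u,\rho)=\rho^2\min\{1,\rho/\operatorname{dist}(u,I)\}^{3/2}.$$
Apply (8) with $F(u,v,\rho)=\mathsf P(v-u<CZ_1^2G(u,\rho)/y)$. The integral of $F$ over $v>u$ is at most $CG(u,\rho)/y$, and $\int G(u,\rho)\,du\le\rho^2(|I|+6\rho)$. This proves (14).

**Step 2: the exact tail.** We claim that
$$y\,\mathsf P(\|r\|^2>y)\to\kappa\qquad\text{as }\min\{M,y\}\to\infty.\tag{15}$$
Write $h_i=e_i/\Gamma$, where $e_0,\dots,e_M$ are independent standard exponentials and their sum $\Gamma$ is independent of the design. Let $\Phi_j^*$ and $r^*$ be built from the gaps $e_j$ and the slopes $Z_j/\sqrt{e_j}$. By scaling, $\|r^*\|^2=\Gamma\|r\|^2$. Put $Y=My$ and
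$$\rho_j^*=1+\sum_{i=1}^{M-1}\theta^{|i-j|}e_i,\qquad a_j^*=\frac{|Z_j|\rho_j^*}{\sqrt{e_j}},\qquad Q_j=\frac{|Z_j|\,\|\Phi_j^*\|}{\sqrt{e_j}}.$$
The first bound in (7) holds for the starred quantities, and in particular $Q_j\le Ca_j^*$. Conditioning on $e_j$,
$$Y\,\mathsf P(Q_j^2>Y)=\int_0^\infty e^{-z/Y}\,\mathsf P\big(Z_j^2\|\Phi_j^*\|^2>z\mid e_j=z/Y\big)\,dz.$$
Since $\mathsf E[(\rho_j^*)^4\mid e_j]\le C(1+e_j)^4$, the integrand is at most $C\min\{1,z^{-2}\}$.

Identify the gaps around $j$ with those defining $\Psi$. Then $\|\Phi_j^*\|\to\Psi$ a.s. as $e_j\to0$ and $\min\{j,M-j\}\to\infty$. Indeed, for each slope, every term of the Neumann series in Lemma 3 depends continuously on finitely many gaps, and the series converges uniformly. Distant gaps are negligible by (6). Dominated convergence now gives
$$y\sum_j\mathsf P(Q_j^2>Y)\to\mathsf E[Z_1^2]\,\mathsf E\Psi^2=\kappa.$$

For $i\ne j$, let $\rho_i^-$ and $\rho_j^-$ be $\rho_i^*$ and $\rho_j^*$ with $e_i,e_j$ set to zero. On $\{N-1\le e_i+e_j<N\}$, the density of $(e_i,e_j)$ is at most $e^{1-N}$. There, the inequalities $a_i^*,a_j^*>\sqrt Y$ confine $(e_i,e_j)$ to a rectangle of area $(Z_iZ_j\rho_i^-\rho_j^-)^2(1+N)^4/Y^2$. Summing over $N\in\mathbb N$ and taking expectations, we get, for every $Y>0$,
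$$\mathsf P(a_i^*>\sqrt Y,\ a_j^*>\sqrt Y)\le C/Y^2.\tag{16}$$

By (16) and Bonferroni's inequality, $y\,\mathsf P(\max_jQ_j^2>Y)\to\kappa$. Fix $\varepsilon>0$. By (16) again, outside an event of probability $O(y^{-2})$, at most one $a_j^*$ exceeds $\varepsilon\sqrt Y$. In that case (7) gives
$$\big|\,\|r^*\|-\max_jQ_j\,\big|\le C\varepsilon\sqrt Y.$$
Letting $\varepsilon\to0$, we find $y\,\mathsf P(\|r^*\|^2>My)\to\kappa$.

To remove $\Gamma$, let $R=\Gamma/M$, which tends to 1 in $L^1$, and let $f(y)=\mathsf P(\|r\|^2>y)$. By (14), $f(y)\le C/y$. Independence gives
$$\mathsf P(R\ge1-\varepsilon)\,f\Big(\frac y{1-\varepsilon}\Big)\le\mathsf P(\|r^*\|^2>My)\le f\Big(\frac y{1+\varepsilon}\Big)+\frac Cy\,\mathsf E[R\,\mathbb I(R>1+\varepsilon)].$$
This proves (15).

**Step 3: large spikes do not overlap.** Put $B_n=n^{-1}\max_{i\le n}\|r_i\|^2$. By (14), (15) and independence, $\mathsf P(B_n\le z)\to e^{-\kappa/z}$.

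Divide $[0,1]$ into $J=\lceil n/\sum_{i\le n}M_i^{-1}\rceil$ equal intervals $I$. By (A.1), $J/\log n\to\infty$. The numbers $\eta_i=1/J+1/M_i$ satisfy $\sum_{i\le n}\eta_i\le3n/J$. For $\varepsilon\in(0,1)$, let $V_{i,I}=\min\{\sup_Ir_i^2,\ \varepsilon n\}$. Integrating (14) gives
$$\max_I\sum_i\mathsf EV_{i,I}\le1+\frac{Cn\log n}J=o(n),\qquad\sum_I\sum_i\mathsf EV_{i,I}^2\le C\varepsilon n^2.$$
By Chebyshev's inequality, for large $n$,
$$\mathsf P\Big(\max_I\sum_iV_{i,I}>\varepsilon^{1/4}n\Big)\le C\sqrt\varepsilon.$$
By (14), the probability that on some $I$ two different curves both have $\sup_Ir_i^2>\varepsilon n$ is at most $C/(J\varepsilon^2)$, which tends to zero. So, with probability at least $1-C\sqrt\varepsilon-o(1)$, for every $t$ there is an index $i(t)$ such that
$$\sum_{i\le n,\ i\ne i(t)}r_i(t)^2\le\varepsilon^{1/4}n.\tag{17}$$

**Step 4: conclusion.** By the Cauchy–Schwarz inequality, the uniform norm of $n^{-1}\sum_ir_i^{\otimes2}$ is attained on the diagonal. On the event (17), it lies between $B_n$ and $B_n+\varepsilon^{1/4}$. On the same event, with $\zeta_i=1+\|X_i\|$,
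$$\sup_t\frac1n\sum_i|r_i(t)|\zeta_i\le\Big(B_n\frac{\max_i\zeta_i^2}n\Big)^{1/2}+\varepsilon^{1/8}\Big(\frac1n\sum_i\zeta_i^2\Big)^{1/2}.$$
Since $\mathsf E\zeta_1^2<\infty$ and $\varepsilon$ is arbitrary, the left side tends to zero in probability.

Let $\bar\sigma_n$ be the sample covariance of the curves $\bar X_i$. The preparations in the proof of Theorem 1 show, using only (A.1), that $\|\bar\sigma_n-\sigma\|\to0$ a.s. Expand $\tilde X_i=\bar X_i+r_i$ in $\tilde\sigma_n$. As $\|\bar X_i\|\le\|X_i\|$, the last display controls all mixed terms and the average of the $r_i$. Therefore
$$\Big\|\tilde\sigma_n-\bar\sigma_n-\frac1n\sum_ir_i^{\otimes2}\Big\|\to0\quad\text{in probability.}$$
It follows that $\|\tilde\sigma_n-\sigma\|-B_n\to0$ in probability, which proves the theorem. □

## REFERENCES

Auffinger, A., Ben Arous, G., and Péché, S. (2009). Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.*, 45:589–610.

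Birkhoff, G. and de Boor, C. (1964). Error bounds for spline interpolation. *J. Math. Mech.*, 13:827–835.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.*, 39:2330–2355.

de Boor, C. (1976). On cubic spline functions that vanish at all knots. *Adv. Math.*, 20:1–17.

de Boor, C. (2001). *A Practical Guide to Splines*. Springer, New York, revised edition.

Fernique, X. (1970). Intégrabilité des vecteurs gaussiens. *C. R. Acad. Sci. Paris Sér. A*, 270:1698–1699.

Joshi, N., Vardi, G., and Srebro, N. (2024). Noisy interpolation learning with shallow univariate ReLU networks. *International Conference on Learning Representations*. arXiv:2307.15396.

Ledoux, M. and Talagrand, M. (2011). *Probability in Banach Spaces*. Springer, Berlin.

Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.*, 38:3321–3351.

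Marsden, M. J. (1974). Cubic spline interpolation of continuous functions. *J. Approx. Theory*, 10:103–111.

Mohammadi, N. and Panaretos, V. M. (2021). Functional data analysis with rough sample paths? arXiv:2105.12035.

Nagy, S. and Gijbels, I. (2017). Law of large numbers for discretely observed random functions. *J. Korean Statist. Soc.*, 46:562–572.

Nord, S. (1967). Approximation properties of the spline fit. *BIT*, 7:132–144.
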